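# A Case-Free Proof of the Watermarking Detection Theorem for Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Wang, Zhang, Zhao, Shi and Zuo detect tampering on an edge of a multi-agent system by sending two differently watermarked copies of each message. Their main theorem says that, under any fixed nontrivial coordinatewise affine attack, the Kullback-Leibler (KL) divergence between the decoded copies tends to infinity as the decoding gains and additive watermark variances grow at separated rates. Their argument estimates densities in eight cases. This paper gives a short, self-contained proof with no classification of attacks and no density estimates. After one rescaling, and along a subsequence, one copy converges to a constant that the limit of the other almost surely avoids. Jensen's inequality then finishes the proof. The argument covers both orders of the divergence and also works with fixed variances.

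**Index Terms.** Multi-agent systems, watermarking, attack detection, KL divergence.

## I. Introduction

Networked control systems act on data that an adversary may alter in transit. Watermarking counters this by introducing a private random signal whose statistics are disturbed by tampering. It was used against replay attacks in [1] and against malicious sensors in [2]. In [3], it was combined with a KL divergence detector to protect distributed state estimation.

For multi-agent systems, a KL detector based on neighborhood tracking errors was studied in [4], and detection through two-hop communication in [5]. Gao *et al.* [6] compare two watermarked copies of the same message, so their detector need not wait for an error signal to converge. Its central guarantee is [6, Theorem 1], which states that an attack drives the divergence between the decoded copies to infinity as the watermark parameters grow. Their result on hybrid attacks rests on this theorem.

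The only earlier proof known to us is the one in [6]. It sorts attacks into eight cases, writes densities as product and convolution integrals, and compares them with Gaussian densities. We show that the limiting distributions alone suffice. The paper makes two contributions.

1. Theorem 1 of [6] is proved for all eight cases at once, using only Slutsky's theorem, Jensen's inequality and elementary limit arguments. As in the original proof, the attack is held fixed and the large gain is applied at the receiver. Section IV shows that neither convention can simply be dropped.
2. The same proof gives both orders of the divergence, needs no independence assumptions, and allows the additive watermark variances to stay fixed.

The information-theoretic ingredient is classical. Lemma 1 below is the easy half of the Donsker-Varadhan formula [7]. We use it as in the standard proof that KL divergence is weakly lower semicontinuous, a property found in [8] and [9, Lemma 1.4.3]. What we add is the normalization that removes the cases.

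Section II recalls the model. Section III proves the theorem and derives a conditional consequence for hybrid attacks. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notations

We write $\mathcal N(\mu,\sigma^2)$ for the Gaussian law, $I$ for the identity matrix, and $\Rightarrow$ for convergence in distribution. Logarithms are natural. The index $r\in\{1,2\}$ labels the two copies of a message. A second subscript $l\in\{1,\dots,n\}$ refers to a coordinate.

### B. System Description

Fix an edge $(j,i)$ and a time $k$, and omit both from the notation. The two copies of the message are $\widetilde y_r=x+w_r\in\mathbb R^n$, where $x$ is the state of agent $j$ and $w_r$ is noise. They have the same law. The watermarks are

$$
M_r=\lambda_r I+\operatorname{diag}\{M_{r1}^2,\dots,M_{rn}^2\},\qquad F_r=(F_{r1},\dots,F_{rn})^{\top},\tag{1}
$$

where $M_{rl}\sim\mathcal N(0,\sigma_{M_r}^2)$, $F_{rl}\sim\mathcal N(0,\sigma_{F_r}^2)$ and $\lambda_r,\sigma_{F_r}>0$. In [6, Algorithm 1], the sender, the attacker and the receiver successively form

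$$
\overline y_r=M_r^{-1}\widetilde y_r+F_r,\qquad
\overline y_r^{\,a}=\Xi_r\overline y_r+\Lambda_r,\qquad
y_r^*=M_r(\overline y_r^{\,a}-F_r).\tag{2}
$$

Here $\Xi_r=\operatorname{diag}\{\Xi_{r1},\dots,\Xi_{rn}\}$ and $\Lambda_r\in\mathbb R^n$ are deterministic. The edge is *attacked* unless $\Xi_1=\Xi_2=I$ and $\Lambda_1=\Lambda_2=0$. Since diagonal matrices commute, (1) and (2) give

$$
y_{rl}^*=\Xi_{rl}\widetilde y_{rl}+(\lambda_r+M_{rl}^2)\big((\Xi_{rl}-1)F_{rl}+\Lambda_{rl}\big).\tag{3}
$$

**Assumption 1.** As $\lambda_r$ and $\sigma_{F_r}$ vary, the quantities $\Xi_r$, $\Lambda_r$ and $\sigma_{M_r}$ stay fixed, and $\widetilde y_r$ stays bounded in probability.

This includes the setting of the proof in [6], where $x$ is treated as a fixed vector and the noise has a fixed Gaussian law. Nothing else about the agents' dynamics is needed, so $k$ may lie in the transient or the steady stage.

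**Remark 1.** Identity (3) is equation (8) of [6], on which the whole proof there is based. The text preceding Algorithm 1 of [6] calls the matrix in (1) $M_r^{-1}$ rather than $M_r$. We follow equation (8), because the theorem is false under the other reading (Example 2).

## III. Main Results

### A. Detection of Attacks on the Communication Layer

**Definition 1.** Let the random vectors $X,Y$ have densities $f_X,f_Y$ with respect to a common measure $\mu$. Their KL divergence is

$$
D_{KL}(X\Vert Y)=\int_{\{f_X>0\}}f_X\log\frac{f_X}{f_Y}\,d\mu\in[0,+\infty].
$$

The detector raises an alarm when $D_{KL}(y_1^*\Vert y_2^*)$ exceeds a threshold $\theta>0$. On an unattacked edge, (3) gives $y_r^*=\widetilde y_r$, so the divergence is zero. For an attacked edge we need one inequality.

**Lemma 1.** For every bounded measurable function $g$,

$$
D_{KL}(X\Vert Y)\geqslant \mathbb E\,g(X)-\log\mathbb E\,e^{g(Y)}.
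$$

*Proof.* We may assume that the divergence is finite. By Jensen's inequality,

$$
\mathbb E\,g(X)-D_{KL}(X\Vert Y)
=\mathbb E\log\frac{e^{g(X)}f_Y(X)}{f_X(X)}
\leqslant\log\int_{\{f_X>0\}}e^{g}f_Y\,d\mu
\leqslant\log\mathbb E\,e^{g(Y)}.\qquad\blacksquare
$$

The first assertion below is [6, Theorem 1], stated for both orders of the divergence.

**Theorem 1.** Consider an attacked edge in the model (1)–(2) under Assumption 1. If

$$
\lambda_1,\lambda_2,\sigma_{F_1}^2,\sigma_{F_2}^2\to+\infty,\qquad
\frac{\lambda_1}{\lambda_2}\to0,\qquad
\frac{\sigma_{F_1}^2}{\sigma_{F_2}^2}\to0,\tag{4}
$$

then

$$
D_{KL}(y_1^*\Vert y_2^*)\to+\infty\qquad\text{and}\qquad D_{KL}(y_2^*\Vert y_1^*)\to+\infty.
$$

The same holds if $\lambda_1\to+\infty$ and $\lambda_1/\lambda_2\to0$ while $\sigma_{F_1},\sigma_{F_2}>0$ stay fixed.

*Proof.* Suppose that $D_{KL}(y_1^*\Vert y_2^*)\leqslant K<\infty$ along a sequence of parameters in either regime.

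**Step 1: Rescale.** Choose a coordinate $l$ on which the attack is nontrivial, and put

$$
a_r=\lambda_r\sigma_{F_r}(\Xi_{rl}-1),\qquad b_r=\lambda_r\Lambda_{rl},\qquad
c=\max\{|a_1|,|a_2|,|b_1|,|b_2|\}.
$$

By the choice of $l$, we have $c\to\infty$. Pass to a subsequence on which $a_r/c\to\alpha_r$ and $b_r/c\to\beta_r$. At least one of these four limits has modulus $1$. With $Z_r=F_{rl}/\sigma_{F_r}\sim\mathcal N(0,1)$, identity (3) and Slutsky's theorem give

$$
\frac{y_{rl}^*}{c}
=\frac{\Xi_{rl}\widetilde y_{rl}}{c}
+\Big(1+\frac{M_{rl}^2}{\lambda_r}\Big)\frac{a_rZ_r+b_r}{c}
\ \Rightarrow\ W_r\sim\mathcal N(\beta_r,\alpha_r^2),\tag{5}
$$

where variance zero means that $W_r$ is constant.

**Step 2: Separate the limits.** Either $a_2$ is identically zero, or $|a_1|/c\leqslant|a_1/a_2|\to0$ because $\lambda_1\sigma_{F_1}/(\lambda_2\sigma_{F_2})\to0$. The same reasoning applies to $b_1,b_2$ because $\lambda_1/\lambda_2\to0$. Hence

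$$
\alpha_1\alpha_2=\beta_1\beta_2=0.\tag{6}
$$

So one of $W_1,W_2$ is a constant $z$. The other equals $z$ with probability zero. Otherwise it would also be the constant $z$, since a nondegenerate Gaussian has no atoms. We would then have $\alpha_1=\alpha_2=0$ and $z^2=\beta_1\beta_2=0$, and all four limits would vanish. Thus the numbers $p_r=\mathbb P(W_r=z)$ satisfy $\{p_1,p_2\}=\{0,1\}$.

**Step 3: Test at $z$.** For $m>0$ and $t\in\mathbb R$, let $h_m(u)=e^{-m|u-z|}$ and apply Lemma 1 with $g(y)=t\,h_m(y_l/c)$. Since $h_m$ is bounded and continuous, (5) yields

$$
K\geqslant t\,\mathbb E\,h_m(W_1)-\log\mathbb E\,e^{t\,h_m(W_2)}.
$$

As $m\to\infty$, we have $h_m(W_r)\to p_r$ almost surely. Bounded convergence gives $K\geqslant t(p_1-p_2)$ for every real $t$. This is impossible because $p_1\neq p_2$.

For $D_{KL}(y_2^*\Vert y_1^*)$, use the same argument with the two copies exchanged in Step 3. $\blacksquare$

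**Remark 2.** Relation (6) replaces the eight cases of [6, Table I]. Passing to limit laws also avoids a difficulty in that proof. Inequality (13) of [6] bounds the density of $y_{1l}^*$ by a multiple of a Gaussian density when $\Xi_{1l}\neq1$. With independent noise and watermarks, however, $\log\mathbb E[e^{y_{1l}^*}\mid M_{1l}]$ is a quartic polynomial in $M_{1l}$ with positive leading coefficient. For $\sigma_{M_1}>0$ this gives $\mathbb E\,e^{y_{1l}^*}=\infty$, which rules out such a bound.

### B. Consequence for Hybrid Attacks

A hybrid attack combines tampered edges with Byzantine agents. In [6, Algorithm 3], agent $i$ first runs the KL test on $(j,i)$. If the edge passes, $i$ judges $j$ by applying an envelope test to the decoded data. Otherwise $i$ adopts the verdict on $j$ reported by a *trusted* agent $s$. This means that $(s,i)$ passes the KL test, $s$ passes the envelope test of $i$, and $s$ reports that $(j,s)$ passed the KL test. Unattacked edges deliver reports unchanged.

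**Corollary 1.** Fix a finite graph, a time $k$ and a threshold $\theta>0$. Let every edge satisfy the model of Section II, including Assumption 1. For parameters sufficiently far along either limit in Theorem 1, the KL test flags exactly the attacked edges. Moreover, a normal agent $i$ correctly classifies its in-neighbor $j$ provided that:

- (a) on untampered data, the envelope test rejects exactly the Byzantine senders;
- (b) there are $L+P+1$ two-hop paths from $j$ to $i$, of which at most $L$ have a Byzantine midpoint and at most $P$ contain an attacked edge.

*Proof.* The divergence is zero on unattacked edges. By Theorem 1, it eventually exceeds $\theta$ on each of the finitely many attacked ones.

If $(j,i)$ is unattacked, decoding is exact and (a) applies. Otherwise, (b) supplies a path with a normal midpoint and two unattacked edges, and that midpoint is trusted. Conversely, let $s$ be any trusted agent. Then $(s,i)$ is unattacked and $s$ is normal by (a), so its report is genuine. Hence $(j,s)$ is unattacked, and the verdict of $s$ is correct by (a). $\blacksquare$

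**Remark 3.** This is the counting argument of [6, Theorem 2] with its inputs made explicit, and we do not claim that theorem as printed. Condition (a) is drawn there from Propositions 3 and 4, and is assumed here. Condition (b) asks for more than the bound in [6] on attacked *incoming* edges. That bound alone does not supply a trusted agent. If exactly the edges leaving $j$ are attacked, each agent has at most one attacked incoming edge, yet none receives untampered data from $j$. Theorem 1 uses neither condition.

## IV. Examples

The first example illustrates the proof. The other two justify the conventions of Section II.

**Example 1 (platooning).** In the first coordinate, the attack simulated in [6, Section IV] has $\Xi_{11}=\sin k$, $\Xi_{21}=0$ and $\Lambda_{11}=\Lambda_{21}=0$. Under (4), eventually $c=\lambda_2\sigma_{F_2}$. Thus $W_1=0$ and $W_2\sim\mathcal N(0,1)$, and Step 3 tests at $z=0$.

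In the next two examples, $n=1$, $x=0$, $w_r\sim\mathcal N(0,1)$, and all noises and watermarks are independent. We use the joint convexity of KL divergence: the divergence between two mixtures with the same mixing law is at most the average divergence between their components.

**Example 2 (the large gain belongs at the receiver).** Suppose that (1) defined $M_r^{-1}$ instead of $M_r$. Take $\Xi_1=\Xi_2=1$, $\Lambda_1=1$ and $\Lambda_2=0$. Then $y_1^*=w_1+M_1$ and $y_2^*=w_2$, with $0<M_1\leqslant1/\lambda_1$. Conditioning on $M_1$ gives

$$
D_{KL}(y_1^*\Vert y_2^*)\leqslant\tfrac12\,\mathbb E\,M_1^2\leqslant\frac1{2\lambda_1^2}\to0.
$$

**Example 3 (the attack cannot follow the parameters freely).** The proof in [6] groups "$\Xi_{rl}\to1$" with "$\Xi_{rl}=1$" and computes with $\Xi_{rl}=1$, a value that Theorem 1 covers. An arbitrary simultaneous limit cannot be allowed. In the model (1)–(2), put $s=\lambda_1\sigma_{F_1}$ and take

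$$
\Xi_1=0,\qquad \Xi_2=1-\frac{s}{\lambda_2\sigma_{F_2}},\qquad \Lambda_1=\Lambda_2=0.
$$

Given $(M_{11},M_{21})$, we have $y_r^*/s\sim\mathcal N(0,v_r)$, where

$$
v_1=\Big(1+\frac{M_{11}^2}{\lambda_1}\Big)^2,\qquad
v_2=\Big(1+\frac{M_{21}^2}{\lambda_2}\Big)^2+\frac{\Xi_2^2}{s^2}.
$$

Both variances are at least $1$, and their expectations tend to $1$ under (4). Therefore

$$
D_{KL}(y_1^*\Vert y_2^*)\leqslant\tfrac12\,\mathbb E\Big(\log\frac{v_2}{v_1}+\frac{v_1}{v_2}-1\Big)\leqslant\tfrac12\,\mathbb E\,(v_1+v_2-2)\to0.
$$

## V. Conclusion

The watermarking detection theorem of [6] follows from one rescaling and Jensen's inequality. For every fixed nontrivial coordinatewise affine attack, separated watermark scales force the subsequential limits of the two decoded copies to be mutually singular. Growth and separation of the decoding gains alone already suffice. As in [6], the result concerns the exact divergence between the two laws, and its estimation from finitely many samples is not addressed.
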